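\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\cX}{\underline{\bf X}}
\newcommand{\cY}{\underline{\bf Y}}
\newcommand{\cZ}{\underline{\bf Z}}
\newcommand{\cG}{\underline{\bf G}}
\newcommand{\G}{{\bf G}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\U}{{\bf U}}
\newcommand{\Pp}{{\bf P}_p}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\begin{frontmatter}

\title{Near-optimal Kronecker tensor decomposition after random resizing: algorithm and error analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kronecker tensor decomposition (KTD) writes a tensor as a sum of Kronecker products of $M$ factors. For a target rank $R$, the standard polynomial-time method with a relative error guarantee returns about $R^{M-1}$ terms. This paper removes the exponential dependence on $M$ by randomizing the resolution of the data. An arbitrary tensor of order $N$ is resized without loss to independent random sizes. For fixed $N$, $\varepsilon$, $\eta$ and bounded factor sizes, we compute a complex KTD of the resized tensor with $R^{2N}$ terms, up to logarithmic factors. With probability $1-\eta$, its error is at most $1+\varepsilon$ times the best rank-$R$ error for that tensor, plus a tolerance that enters the bounds only logarithmically. The cost is nearly linear in the number of entries, plus a polynomial in the output size. The guarantee holds even against the best tensor train of rank $R$. Thus, at most resolutions, the Kronecker and tensor train formats are polynomially equivalent, although they are exponentially separated in the worst case. Against tensor trains, the exponent $2$ is optimal for vectors, and the exponent is at least $N$ in general. For vectors and fixed $M$, random prime factor sizes can replace the resizing.
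\end{abstract}

\end{frontmatter}

\section{Introduction}
Images, videos and sampled functions often have repeated structure at several scales. The Kronecker tensor decomposition (KTD) \cite{vlp,phan,bw} exploits this by expressing a tensor as a short sum of Kronecker products of $M$ small tensors. Its storage is smallest when $M$ is large. With factors of bounded size, each term needs only logarithmically many parameters. For vectors, this is the quantized canonical format of \cite{qcp}.

Large $M$ is also the difficult case, because a KTD is a canonical polyadic decomposition (CPD) of order $M$. Its optimal computation is NP-hard for $M\ge3$ \cite{hl}. Batselier and Wong \cite{bw} compute a KTD from a tree of SVDs. Ahmadi-Asl, Rezaeian, de Almeida and Liu \cite{source} accelerate this method by randomizing each SVD. Their error bounds involve the spectral gaps in the tree and do not compare the output with the best KTD of a given rank. Song, Woodruff and Zhong \cite{swz} obtain a $(1+\varepsilon)$ comparison for any CPD, using either $O((R/\varepsilon)^{M-1})$ terms or time exponential in $MR^2/\varepsilon$; see also \cite{mwz}. Smoothed analysis gives efficient algorithms when all factors of an underlying decomposition are randomly perturbed \cite{bcmv}. Such a perturbation is an assumption on the data, and a user cannot carry it out.

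The tensor train (TT) format \cite{tt,qtt} is easier to compute, and it can be exponentially more compact than the KTD. Many sufficient conditions for small quantized TT ranks are known \cite{qtt,lindsey}. However, small ranks imply no Besov smoothness \cite{alinouy}. For example, they can come from an exact match between the data and the grid. The dependence of Kronecker approximations on the chosen factor sizes is studied in \cite{kopa}.

For sampled data, the number of pixels along each axis is usually arbitrary. We use it as the source of randomness. Our main contributions are as follows.
\begin{itemize}
\item After a lossless random resizing of any tensor of order $N$, we compute a KTD with error at most $(1+\varepsilon)\OPT+\delta\|\cX\|$, with probability $1-\eta$. For fixed $N,\varepsilon,\eta$ and bounded factor sizes, it has $R^{2N}$ terms up to powers of the logarithms of the size and of $1/\delta$ (Theorem~\ref{thm:main}). No gap, incoherence or smoothness is assumed.
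\item Here $\OPT$ is the best error of any tensor train of rank $R$, which is at most the best error of any KTD of rank $R$. Our output is built from complex sinusoids restricted to boxes. So these simple terms explain low Kronecker rank and low TT rank at most resolutions.
\item For vectors and fixed $M$, the data need not be resized if the factor sizes are random primes (Theorem~\ref{thm:primes}).
\item Against tensor trains, the result is false without randomization, the exponent $2$ is optimal for vectors, and the exponent cannot be less than $N$ (Section~\ref{sec:ex}).
\end{itemize}
In Theorem~\ref{thm:main}, $\OPT$ refers to the resized tensor. Resizing can destroy structure that is aligned with the original grid, so the theorem is not a worst-case guarantee for a prescribed CPD.

Several ingredients are classical. Exponentials have Kronecker rank one \cite{qtt}, and a reshaped vector is a subsampled Hankel matrix \cite{bousse}. Our estimate for a random subsampling uses Gallagher's proof of the large sieve \cite{gallagher}. The separation of spikes from sinusoids is familiar from \cite{dh}. Repeated removal of heavy components with nearly flat windows is used in sparse Fourier transforms \cite{hikp}.

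Sections~\ref{sec:pre} and \ref{sec:ktd} fix the notation and the model. Section~\ref{sec:mat} studies one randomly resized matrix. Section~\ref{sec:alg} presents the algorithm and its analysis, Section~\ref{sec:ex} gives lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Tensors are denoted by underlined bold capitals, and their indices start at $0$. The symbol $\|\cdot\|$ denotes the Frobenius or $L^2$ norm, and $\|\G\|_4=\|\G\G^*\|^{1/2}$ is the Schatten $4$-norm. If $\rank\Z\le r$, then
\begin{equation}\label{eq:holder}
|\langle\G,\Z\rangle|\le r^{1/4}\|\G\|_4\|\Z\|,\qquad
\|\G\|\le\|\G-\Z\|+r^{1/4}\|\G\|_4 .
\end{equation}
The first bound is H\"older's inequality. For the second, split $\G$ with the orthogonal projector onto the range of $\Z$.

We write $e(t)=\exp(2\pi\mathrm it)$ and $\mathbb T=\mathbb R/\mathbb Z$. The spectrum of a function is the support of its Fourier transform. The letters $C,c$ denote positive absolute constants.

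Fix integers $k\ge2$ and $Q\ge1$, and put
\[
W=2kQ,\qquad \zeta=2^{-k}.
\]
Divide $\mathbb T$ into $Q$ equal arcs, and divide $\mathbb Z$ into intervals of $W$ integers. We call these sets \emph{blocks}. For a union $A$ of blocks, $A^+$ is obtained by adding all adjacent blocks.

\begin{lem}[Cutoffs]\label{lem:cut}
For each finite union $A$ of blocks of $\mathbb T$ or $\mathbb Z$, there is a function $c_A$ on that group such that
\[
0\le c_A\le1,\qquad c_A\le\zeta\ \text{on }A,\qquad c_A\ge1-\zeta\ \text{outside }A^+,\qquad c_\emptyset=1 .
\]
Its spectrum lies in $[-W,W]$ in the case of $\mathbb T$, and in $[-1/Q,1/Q]$ in the case of $\mathbb Z$. Thus multiplication by $c_A$ enlarges a spectrum by at most one block on each side.
\end{lem}

\begin{proof}
Let $\kappa$ be the probability density on $\mathbb R$ proportional to $\bigl(\frac{\sin(\pi x/k)}{\pi x/k}\bigr)^{2k}$. Its Fourier transform is a B-spline that vanishes outside $(-1,1)$. The normalizing integral is at least $k(2/\pi)^{2k}$, so $\kappa(x)\le k^{-1}(k/(2|x|))^{2k}$. This decreasing majorant has integral at most $\zeta$ over $|x|>k$.

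On $\mathbb T$, let $A'$ be the $1/(2Q)$-neighborhood of $A$. Define $1-c_A$ as the convolution of $1_{A'}$ with the periodization of $W\kappa(W\cdot)$. On $\mathbb Z$, let $A'$ be the closed $kQ$-neighborhood of $A$, and define
\begin{equation}\label{eq:cutZ}
1-c_A(\nu)=\sum_{\nu'\in A'}Q^{-1}\kappa\bigl((\nu-\nu')/Q\bigr).
\end{equation}
By Poisson summation, the sum over all $\nu'\in\mathbb Z$ equals $1$ for every real $\nu$. The claims follow from the tail bound and the support of $\hat\kappa$.
\end{proof}

\begin{lem}[Exponentials on an interval]\label{lem:exp}
Let $\theta\in\mathbb R$ and $p\ge1$. On $[0,p]$, the function $e(\theta x)$ is uniformly within $2\zeta$ of a linear combination of the functions $e(lx/(2p))$ with $l\in\mathbb Z$ and $|l-2p\theta|\le4k$.
\end{lem}

\begin{proof}
Let $\chi$ be the convolution of $1_{[-p/2,3p/2]}$ with $(2k/p)\kappa(2kx/p)$. Then $\chi\ge0$, $\sum_j\chi(x+2pj)=1$, and $\chi\ge1-\zeta$ on $[0,p]$. So the $2p$-periodization of $e(\theta x)\chi(x)$ is within $2\zeta$ of $e(\theta x)$ on $[0,p]$. Its $l$-th Fourier coefficient is a multiple of $\hat\chi(l/(2p)-\theta)$, which vanishes unless $|l-2p\theta|\le4k$.
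\end{proof}

Consider a function on $\mathbb T$ or $\mathbb Z$ with values in a Euclidean space. We call the blocks of its domain \emph{cells} and the blocks of its frequency domain \emph{bands}. Its \emph{mass} on a cell is its squared norm on that cell. Its mass on a band is the squared norm of its Fourier transform on that band.

\section{Kronecker tensor decomposition}\label{sec:ktd}
A KTD with $R$ terms is a tensor
\[
\cZ=\sum_{r=1}^R\cZ_r^{(1)}\otimes\cdots\otimes\cZ_r^{(M)},\qquad
\cZ_r^{(m)}\in\mathbb C^{J_1^{(m)}\times\cdots\times J_N^{(m)}} .
\]
The sizes $J_n^{(m)}$ form its \emph{configuration}. Put
\[
D_n=\prod_mJ_n^{(m)},\qquad D=\prod_nD_n,\qquad J=\max_{n,m}J_n^{(m)} .
\]
Individual sizes may equal $1$. We assume that no factor is a scalar, so $M\le\log_2D$.

For $0\le m\le M$, let $p_{n,m}$ be the product of the last $m$ sizes in mode $n$. A \emph{patch of level $m$} in that mode is an integer interval $[jp_{n,m},(j+1)p_{n,m})$. The unfolding $\U_m(\cZ)$ has rows $(j_1,\dots,j_N)$, columns $(i_1,\dots,i_N)$ with $0\le i_n<p_{n,m}$, and entries
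\[
\cZ(p_{1,m}j_1+i_1,\dots,p_{N,m}j_N+i_N).
\]
Our benchmark is
\[
\OPT_R(\cY)=\min\{\|\cY-\cZ\|:\ \rank\U_m(\cZ)\le R\text{ for all }m\}.
\]
This is the best error of a tensor train of rank $R$ with one core per Kronecker factor \cite{tt}. Every KTD with $R$ terms is feasible in this minimum.

For a trigonometric polynomial $g$, let
\[
(S_Tg)(i)=T^{-1/2}g(i/T)\quad(0\le i<T),
\]
and let $(S_Tg)(i)=0$ for all other integers $i$. We have $\|S_Tg\|=\|g\|$ whenever the spectrum of $g$ lies in $T$ consecutive integers.

\begin{defn}[Random resizing]\label{def:res}
The \emph{interpolant} of ${\bf x}\in\mathbb C^I$ is the trigonometric polynomial $f$ with spectrum in $[-I/2,I/2)$ and $S_If={\bf x}$. Resizing ${\bf x}$ to length $T\ge I$ means replacing it by $S_Tf$.

Let $\cX\in\mathbb C^{I_1\times\cdots\times I_N}$, and fix a configuration with $D_n\ge4I_n$. Draw $T_n$ independently and uniformly from $\{2I_n,\dots,4I_n-1\}$. The \emph{random resizing} $\cY\in\mathbb C^{D_1\times\cdots\times D_N}$ is obtained by resizing each mode $n$ to length $T_n$ and padding with zeros.
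\end{defn}

The map $\cX\mapsto\cY$ is an isometry computed by FFTs. Its adjoint turns any approximation of $\cY$ into an approximation of $\cX$ with no larger error.

\section{Low-rank approximation of a randomly resized matrix}\label{sec:mat}
For a finitely supported sequence $y$ of matrices, define the block matrix
\[
\Pp(y)=[\,y(pj+i)\,]_{j\in\mathbb Z,\ 0\le i<p}.
\]
Viewed along one mode, each unfolding $\U_m$ has this form. Throughout this section,
\begin{equation}\label{eq:par}
3k\le p\le I/2,\qquad Q=\lfloor I/(2p)\rfloor,\qquad 2I\le T<4I,\qquad\lambda=p/T .
\end{equation}
It follows that $3W\le I$ and $1/(16Q)\le\lambda\le1/(4Q)$.

The next lemma shows that a function which is spread over many cells and many bands has no dominant singular values at most sizes $T$.

\begin{lem}[Fourth moment]\label{lem:four}
Let $g$ be a matrix-valued trigonometric polynomial with spectrum in $[-I/2-W,I/2+W)$. Suppose that its mass on every cell and every band is at most $\tau$. If $T$ is uniform on $\{2I,\dots,4I-1\}$, then
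\[
\mathbb E\,\|\Pp(S_Tg)\|_4^4\le C\tau\|g\|^2 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: A kernel independent of $T$.}
Let $w(x)=Q^{-1}\sum_{\nu=0}^{Q-1}e(\nu x)$, so that $|w|\ge2/\pi$ on $[0,2\lambda]$. Define
\[
\Gamma(u,v)=\int_{\mathbb T}g(u+x)g(v+x)^*|w(x)|^2dx,\qquad
\varphi(v)=\int_{\mathbb T}\|\Gamma(u,u+v)\|^2du .
\]
The function $\varphi$ is even. For $t\in[0,\lambda]$, consider
\[
\G_t=\bigl[\,T^{-1/2}g(j\lambda+i/T)\,w(t+i/T)\,\bigr]_{0\le j<1/\lambda,\ 0\le i<T}.
\]
To obtain $\Pp(S_Tg)$, keep the first $p$ block columns, rescale them by factors of modulus at most $\pi/2$, and set part of the last block row to zero. The last operation gives a sum of two submatrices. Hence $\|\Pp(S_Tg)\|_4\le\pi\|\G_t\|_4$.

All frequencies of the integrand in $\Gamma$ have modulus less than $I+2W+Q\le T$. So the $T$-point rectangle rule is exact, and block $(j,j')$ of $\G_t\G_t^*$ equals $\Gamma(j\lambda-t,j'\lambda-t)$. As $j$ and $t$ vary, $j\lambda-t$ covers $\mathbb T$ at most twice. Averaging over $t$ gives
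\begin{equation}\label{eq:lags}
\|\Pp(S_Tg)\|_4^4\le CQ\Bigl(\varphi(0)+\sum_{0<h<T/p}\varphi(hp/T)\Bigr).
\end{equation}

\emph{Step 2: Cells and bands.}
For $|x|\le1/2$ we have $|w(x)|\le\min\{1,(2Q|x|)^{-1}\}$. The bound on the cells therefore gives $\|\Gamma(u,u)\|\le\operatorname{tr}\Gamma(u,u)\le C\tau$. Since $\int\operatorname{tr}\Gamma(u,u)\,du=\|g\|^2/Q$,
\begin{equation}\label{eq:diag}
\varphi(0)\le C\tau\|g\|^2/Q .
\end{equation}
The Fourier coefficients of $|w|^2$ are at most $1/Q$ and vanish outside $(-Q,Q)$. Parseval's identity in $(u,v)$ and the bound on the bands give
\begin{equation}\label{eq:off}
\int_{\mathbb T}\varphi\le Q^{-2}\sum_{|\nu-\nu'|<Q}\|\hat g(\nu)\|^2\|\hat g(\nu')\|^2\le3\tau\|g\|^2/Q^2 .
\end{equation}

\emph{Step 3: Distribution of the lags.}
Divide $[0,1)$ into $I$ intervals of length $1/I$. Fix one interval, and count the pairs $(h,T)$ with $0<h<T/p$ for which $hp/T$ lies in it. These points exceed $p/(4I)\ge1/I$, so any two have ratio at most $2$. Any two of the corresponding values of $h$ then have ratio at most $4$, and so $\sum1/h\le3$ over these values.

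For fixed $h$, consecutive points $hp/T$ are at least $hp/(16I^2)$ apart. At most $1+16I/(hp)\le20I/(hp)$ of them lie in the interval. The count is therefore at most $60I/p$.

The function $\varphi$ is the squared norm of the Hilbert-valued trigonometric polynomial $v\mapsto\Gamma(\cdot,\cdot+v)$, which has degree at most $I$. By Cauchy--Schwarz and Parseval, $\int|\varphi'|\le4\pi I\int\varphi$. Hence the sum of the suprema of $\varphi$ on the $I$ intervals is at most $I\int\varphi+\int|\varphi'|\le CI\int\varphi$. It follows that
\[
\mathbb E\sum_{0<h<T/p}\varphi(hp/T)\le\frac1{2I}\cdot\frac{60I}p\cdot CI\int\varphi\le C'Q\int\varphi .
\]
Combining this with \eqref{eq:lags}--\eqref{eq:off} proves the lemma.
\end{proof}

For a union $A$ of cells, let $\alpha$ denote multiplication by $c_A$. For a finite union $B$ of bands, let $\beta$ denote the Fourier multiplier with symbol $c_B$. These contractions almost preserve low rank, however many blocks $A$ and $B$ contain.

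\begin{lem}[Rank after cutoffs]\label{lem:rank}
Let $f$ be matrix-valued, with spectrum in $[-I/2,I/2)$ and $\|f\|=1$. Suppose that $\|S_Tf-z\|\le E\le1$ and $\rank\Pp(z)\le R$. Then there is a sequence $z'$ with
\[
\|S_T(\beta\alpha f)-z'\|\le E+3\zeta,\qquad\rank\Pp(z')\le CkR .
\]
\end{lem}

\begin{proof}
First restrict $z$ to $[0,T)$. This does not increase the error. It at most doubles the rank, since only one block row is partly removed.

On each patch, replace $c_A(j\lambda+i/T)$ by its Taylor polynomial in $i/T$ with $18k$ terms. By Bernstein's inequality, the remainder is at most $(2\pi W\lambda)^{18k}/(18k)!\le\zeta$. Each term is a function of $j$ times a function of $i$. So multiplying $z$ by this piecewise polynomial multiplies the rank by at most $18k$. As $\|z\|\le2$, the result is within $E+2\zeta$ of $S_T(\alpha f)$.

Let $B'$ be the neighborhood of $B$ used in \eqref{eq:cutZ}, and replace it by $(B'\cap[-I,I))+T\mathbb Z$. This gives a $T$-periodic symbol with values in $[0,1]$. The two sets agree on $[-I,I)$, which contains the $W/2$-neighborhood of the spectrum of $\alpha f$. So the new symbol differs from $c_B$ by at most $\zeta$ on that spectrum. Apply the corresponding circulant matrix of size $T$ to obtain $z'$. The error is at most $E+3\zeta$.

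By the support of $\hat\kappa$, the circulant has cyclic bandwidth at most $T/Q\le16p$. It is thus the restriction to $[0,T)$ of a sum of three ordinary convolutions. Each kernel is supported in an interval of length $32p$. Under such a convolution, $\Pp$ becomes a sum of a bounded number of copies of itself, each shifted by block rows and multiplied on the right by a fixed matrix. The rank therefore grows by a constant factor.
\end{proof}

\section{Proposed randomized Kronecker tensor decomposition}\label{sec:alg}
The algorithm first finds the cells and bands on which the data are concentrated. This part is deterministic.

\begin{alg}[Removal of heavy cells and bands]\label{alg:peel}
The input is a function $f$ and integers $k,Q,K$. Set $A_0=B_0=\emptyset$ and $g_0=f$. For $s=0,\dots,k$:
\begin{enumerate}
\item Call a cell or band \emph{heavy} if the mass of $g_s$ on it exceeds $\|g_s\|^2/K$.
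\item Set $A_{s+1}=A_s^+\cup\{\text{heavy cells}\}$ and $B_{s+1}=(B_s^+\cup\{\text{heavy bands}\})^+$.
\item Set $g_{s+1}=\beta_{s+1}\alpha_{s+1}f$, using the cutoffs of $A_{s+1}$ and $B_{s+1}$.
\end{enumerate}
Return $A=A_{k+1}$, $B=B_{k+1}$ and $g=g_{k+1}$.
\end{alg}

Each iterate is obtained from $f$ by a single pair of cutoffs. Hence the rank loss in Lemma~\ref{lem:rank} does not accumulate.

\begin{lem}\label{lem:peel}
Let $f$ be defined on $\mathbb T$ or $\mathbb Z$, with $\|f\|=1$, and put $a_s=\|g_s\|+4\sqrt K\zeta$. Then $\|g_{s+1}\|\le a_s$, and the mass of $g_{s+1}$ on every cell and every band is at most $3a_s^2/K$. Moreover, $A^+$ and $B^+$ have at most $CKk^2$ blocks.
\end{lem}

\begin{proof}
Each round finds at most $K$ heavy blocks of each kind. Each such block is enlarged $O(k)$ times, which proves the last claim.

Write $f-g_s=(1-\alpha_s)f+(1-\beta_s)\alpha_sf$. Since $A_s^+\subset A_{s+1}$, the operator $\alpha_{s+1}(1-\alpha_s)$ has norm at most $\zeta$. The second summand is within $\zeta$ of a function of norm at most $1$ with spectrum in $B_s^+$. Multiplication by $\alpha_{s+1}$ keeps this spectrum in $B_{s+1}$, where the symbol of $\beta_{s+1}$ is at most $\zeta$. Thus
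\[
\|g_{s+1}-\tilde g\|\le3\zeta,\qquad\text{where }\tilde g=\beta_{s+1}\alpha_{s+1}g_s .
\]
In particular, $\|g_{s+1}\|\le a_s$.

The norm of $\tilde g$ on a cell is at most the norm of $\alpha_{s+1}g_s$ on that cell and its neighbors. Since all heavy cells lie in $A_{s+1}$, this is at most $\sqrt{3/K}\|g_s\|+\zeta$. On a band in $B_{s+1}$, the norm of $\tilde g$ is at most $\zeta$. Any other band is not heavy and has no heavy neighbor, so the norm there is at most $\sqrt{3/K}\|g_s\|$. Adding $3\zeta$ completes the proof.
\end{proof}

Given $1\le R\le D$ and $\varepsilon,\eta,\delta\in(0,1)$, set
\begin{equation}\label{eq:kK}
k=\Bigl\lceil C_0\log\frac D{\varepsilon\eta\delta}\Bigr\rceil,\qquad
K=\Bigl\lceil\frac{C_1N^4k^2R}{\varepsilon^4\eta}\Bigr\rceil .
\end{equation}
We first choose a large absolute constant $C_1$, and then a large absolute constant $C_0$. Since $N,M\le\log_2D$, this ensures that $N,M\le k$. It also makes $(\sqrt K+N\sqrt{MD})\zeta$ smaller than any prescribed constant multiple of $\delta$.

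\begin{alg}[KTD after random resizing]\label{alg:main}
The input is $\cX$, a configuration, and $R,\varepsilon,\eta,\delta$.
\begin{enumerate}
\item Draw $T_1,\dots,T_N$ and form $\cY$ as in Definition~\ref{def:res}.
\item For each mode $n$ and level $0\le m<M$, put $I=I_n$, $T=T_n$ and $p=p_{n,m}$. Mark some patches of level $m$, and choose a set $\Theta_{n,m}$ of residues modulo $2p$, as follows.
\begin{enumerate}
\item If $p<3k$, mark nothing and take $\Theta_{n,m}=\{0,\dots,p-1\}$.
\item Otherwise, if $p>I/2$, mark all patches that meet $[0,T)$ and take $\Theta_{n,m}=\emptyset$.
\item Otherwise, run Algorithm~\ref{alg:peel} with $Q=\lfloor I/(2p)\rfloor$ on the interpolant $f$ of $\cX$ along mode $n$. The values of $f$ are tensors in the remaining modes. Mark the patch containing $T-1$, and every patch containing an index $i<T$ with $i/T\in A^+$. Take the residues of all $l$ such that $|l-2p\nu/T|\le4k$ for some $\nu\in B^+$. If there are more than $p$ residues, keep any $p$ of them.
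\end{enumerate}
\item In each mode, split $[0,D_n)$ into patches of level $M-1$. Recursively split every marked patch so obtained into patches of the next lower level. The unmarked patches that are reached are the \emph{leaves}. They partition $[0,D_n)$.
\item For a leaf $[jp,(j+1)p)$ of level $m$ and $l\in\Theta_{n,m}$, define an \emph{atom}. It equals $e(li/(2p))$ at $jp+i$ for $0\le i<p$, and it is zero elsewhere. Let $\Pi_n$ be the orthogonal projector, acting in mode $n$, onto the span of the atoms. Return $\widehat\cY=\Pi_1\cdots\Pi_N\cY$, expanded in outer products of atoms.
\end{enumerate}
\end{alg}

By the Vandermonde determinant, any $p$ distinct residues give a basis of $\mathbb C^p$. Thus the atoms are linearly independent, and discarding residues in step 2(c) does not change their span.

\subsection{Theoretical analysis}

\begin{thm}\label{thm:main}
Let $\cX\in\mathbb C^{I_1\times\cdots\times I_N}$ be arbitrary, and fix any configuration with $D_n\ge4I_n$. Let $1\le R\le D$ and $\varepsilon,\eta,\delta\in(0,1)$, and let $k$ be as in \eqref{eq:kK}. Algorithm~\ref{alg:main} returns a KTD $\widehat\cY$ with at most
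\[
R'=J^{N-1}(ML^2)^N\ \text{ terms},\qquad\text{where }L=\frac{CN^4k^5R}{\varepsilon^4\eta}.
\]
With probability at least $1-\eta$ over the sizes,
\[
\|\cY-\widehat\cY\|\le(1+\varepsilon)\OPT_R(\cY)+\delta\|\cX\| .
\]
The cost is $Dk^{O(1)}+O(NJLR')$ exact arithmetic operations and evaluations of $e(\cdot)$.
\end{thm}

\begin{proof}
The cost is treated in Section~\ref{sec:cost}. Normalize $\|\cX\|=1$, and write $\OPT=\OPT_R(\cY)$. Let $E_*$ be the least number with $\Pr(\OPT\le E_*)\ge\eta/2$. Then $E_*\le1$ is deterministic, and
\begin{equation}\label{eq:quant}
\Pr(\OPT<E_*)\le\eta/2 .
\end{equation}

\emph{Step 1: Number of terms.}
In case 2(c), a cell meets at most $18$ patches, and a band contributes at most $9k+1$ residues. By Lemma~\ref{lem:peel}, each level has at most $L$ marked patches and at most $L$ residues. This also holds in cases 2(a) and 2(b). So each level has at most $JL$ leaves, and each mode has at most $JML^2$ atoms.

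An atom of level $m$ is a Kronecker product of $M-m$ coordinate vectors and $m$ geometric progressions. Hence an outer product of $N$ atoms is a single KTD term. Consider terms that differ only in the choice of a mode-$1$ leaf among the children of one patch. They agree in all Kronecker factors but one, so their sum is again a single term. This leaves at most $R'$ terms.

\emph{Step 2: Algorithm~\ref{alg:peel} reaches the level $E_*$.}
Fix $(n,m)$ in case 2(c). Let $\cG[g_s]$ be the tensor obtained from $g_s$ by applying $S_{T_n}$ and resizing the other modes. Thus $\cG[f]=\cY$.

Condition on the sizes of the other modes. Resizing and unfolding those modes is a linear isometry from the values of $f$ to matrices, and it commutes with the cutoffs. Under this identification, $\U_m(\cG[g_s])$ is $\Pp(S_{T_n}g_s)$, up to permutations and zero rows. The functions $g_s$ do not depend on the random sizes, and their spectra lie in $[-I/2-W,I/2+W)$. So Lemmas~\ref{lem:four} and \ref{lem:peel} give
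\begin{equation}\label{eq:mom}
\mathbb E\,\|\U_m(\cG[g_{s+1}])\|_4^4\le Ca_s^4/K .
\end{equation}
The event $\OPT\le E_*$ has probability at least $\eta/2$. It therefore contains a choice of sizes for which the fourth power in \eqref{eq:mom} is at most $2Ca_s^4/(\eta K)$. Apply Lemma~\ref{lem:rank} and \eqref{eq:holder} at this choice. Since sampling preserves the norm,
\[
\|g_{s+1}\|\le E_*+3\zeta+C\Bigl(\frac{kR}{\eta K}\Bigr)^{1/4}a_s\le E_*+3\zeta+\frac{a_s}2 .
\]
This inequality involves only deterministic quantities, so the choice of sizes may depend on $s$. We obtain $a_{s+1}\le E_*+7\sqrt K\zeta+a_s/2$, and hence
\begin{equation}\label{eq:a}
a_k\le a:=2E_*+20\sqrt K\zeta .
\end{equation}
Put $\cG_{n,m}=\cG[g_{k+1}]$. In cases 2(a) and 2(b), put $\cG_{n,m}=0$.

\emph{Step 3: The residual on one level.}
Let $\Delta_{n,m}$ be the orthogonal projector in mode $n$ that restricts to the leaves of level $m$ and removes the span of their atoms. For fixed $n$, these projectors are mutually orthogonal, and their sum is $1-\Pi_n$. On the unfolding $\U_m$, the operator $\Delta_{n,m}$ selects rows and multiplies on the right by a fixed matrix. Therefore
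\begin{equation}\label{eq:rk}
\rank\U_m(\Delta_{n,m}\cZ)\le\rank\U_m(\cZ)\quad\text{for every }\cZ .
\end{equation}
We claim that
\begin{equation}\label{eq:res}
\|\Delta_{n,m}(\cY-\cG_{n,m})\|\le C\sqrt D\,\zeta .
\end{equation}
In cases 2(a) and 2(b), the left side is zero. In case 2(c), write $f-g=(1-\alpha)f+(1-\beta)\alpha f$. The samples of the first summand on unmarked patches have total norm at most $\zeta$.

The second summand is within $\zeta$ of its part $\sum_{\nu\in B^+}c_\nu e(\nu t)$. This sum has at most $2I$ nonzero terms and norm at most $1$, so $\sum\|c_\nu\|\le\sqrt{2I}$. An unmarked patch is either contained in $[0,T)$ or disjoint from it. On patches of the first kind, apply Lemma~\ref{lem:exp} with $\theta=\nu/T$ to each term. The error per sample is at most $2\zeta\sqrt{2I/T}$, and the approximant is annihilated by $\Delta_{n,m}$. This proves \eqref{eq:res}.

\emph{Step 4: The good event.}
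Put $\Pi_{<n}=\Pi_1\cdots\Pi_{n-1}$ and $\xi_{n,m}=\|\U_m(\Pi_{<n}\cG_{n,m})\|_4$. The projector $\Pi_{<n}$ does not depend on $T_n$. It acts as a contraction on the values of $g_{k+1}$, so it increases no cell mass and no band mass. The argument for \eqref{eq:mom} thus gives $\mathbb E\,\xi_{n,m}^4\le Ca^4/K$.

By Markov's inequality and \eqref{eq:quant}, with probability at least $1-\eta$,
\[
E_*\le\OPT\qquad\text{and}\qquad\sum_{n,m}\xi_{n,m}^4\le\frac{CNMa^4}{\eta K}.
\]
Assume this event, and set $\gamma_{n,m}=R^{1/4}\xi_{n,m}+C\sqrt D\zeta$, with the constant of \eqref{eq:res}. By H\"older's inequality and \eqref{eq:kK},
\begin{equation}\label{eq:gamma}
\begin{split}
\gamma:=\sum_n\Bigl(\sum_m\gamma_{n,m}^2\Bigr)^{1/2}
&\le CN\sqrt M\Bigl(\frac R{\eta K}\Bigr)^{1/4}a+CN\sqrt{MD}\,\zeta\\
&\le\frac{\varepsilon a+\delta}4 .
\end{split}
\end{equation}

\emph{Step 5: Comparison with the optimum.}
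Let $\cZ$ attain $\OPT$. The residual is
\[
\rho=\cY-\widehat\cY=\sum_{n,m}\Pi_{<n}\Delta_{n,m}\cY .
\]
Projectors in different modes commute. By \eqref{eq:res}, \eqref{eq:rk} and \eqref{eq:holder},
\begin{align*}
|\langle\Pi_{<n}\Delta_{n,m}\cY,\cZ\rangle|
&\le|\langle\Pi_{<n}\cG_{n,m},\Delta_{n,m}\cZ\rangle|+C\sqrt D\zeta\,\|\Delta_{n,m}\cZ\|\\
&\le\gamma_{n,m}\|\Delta_{n,m}\cZ\| .
\end{align*}
Moreover,
\[
\Bigl(\sum_m\|\Delta_{n,m}\cZ\|^2\Bigr)^{1/2}=\|(1-\Pi_n)\cZ\|\le\|(1-\Pi_n)\cY\|+\OPT\le\|\rho\|+\OPT .
\]
Since $\widehat\cY$ is an orthogonal projection of $\cY$, Cauchy--Schwarz gives
\[
\|\rho\|^2=\langle\rho,\cY-\cZ\rangle+\langle\rho,\cZ\rangle\le\|\rho\|\,\OPT+\gamma(\|\rho\|+\OPT).
\]
If $\|\rho\|\le\OPT$, we are done. Otherwise this inequality yields $\|\rho\|\le\OPT+2\gamma$. By \eqref{eq:a} and \eqref{eq:gamma},
\[
\|\rho\|\le\OPT+\varepsilon E_*+10\sqrt K\zeta+\delta/2\le(1+\varepsilon)\OPT+\delta .\qedhere
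\]
\end{proof}

\begin{rem}
The terms of $\widehat\cY$ are complex and need not be orthogonal. If $\cX$ is real and all $I_n$ are odd, then $\cY$ is real, and $\operatorname{Re}\widehat\cY$ has no larger error. It is a real KTD with at most $(M+1)R'$ terms. Indeed, the value at $z=\mathrm i$ of $\bigotimes_m(\operatorname{Re}\cZ^{(m)}+z\operatorname{Im}\cZ^{(m)})$ is a linear combination of its values at $M+1$ real points.
\end{rem}

\subsection{Extension to random factor sizes}
For vectors, the randomness can be placed in the configuration. The data are then only padded with zeros. In this subsection, $C_M$ denotes constants that depend only on $M$.

\begin{thm}\label{thm:primes}
Fix $M\ge2$. Let ${\bf x}\in\mathbb C^I$ be arbitrary, with $I\ge2$. Let $1\le R\le I$, $\varepsilon,\eta,\delta\in(0,1)$ and $k=\lceil C_M\log(I/(\varepsilon\eta\delta))\rceil$. Put $J_0=\lceil I^{1/M}\rceil$. Draw the $M$ factor sizes independently and uniformly from the primes in $[J_0,2J_0]$, and pad ${\bf x}$ with zeros to their product. One can compute a KTD $\widehat{\bf x}$ with at most $ML^2$ terms, where $L=C_Mk^{M+3}R/(\varepsilon^4\eta)$, such that with probability at least $1-\eta$,
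\[
\|{\bf x}-\widehat{\bf x}\|\le(1+\varepsilon)\OPT_R({\bf x})+\delta\|{\bf x}\| .
\]
Here $\OPT_R$ refers to the configuration drawn. The cost is $C_M(Ik^{O(1)}+I^{1/M}L^3)$.
\end{thm}

\begin{proof}
We exchange the roles of $\mathbb T$ and $\mathbb Z$. Take $K=\lceil C_Mk^MR/(\varepsilon^4\eta)\rceil$. At level $m<M$, the patch length satisfies $P\le p\le2^MP$, where $P=J_0^m$ is deterministic. If $P<2k$, use rule 2(a).

Otherwise, run Algorithm~\ref{alg:peel} on ${\bf x}$, viewed as a function on $\mathbb Z$, with $Q=\lfloor P/(2k)\rfloor$. Then $P/2\le W\le P$. The iterates are supported in $[-W,I+W]$ and do not depend on the primes. Mark the patches that meet $A^+$. Take the residues of all $l$ with $|l-2p\theta|\le4k$ for some $\theta\in B^+$, keeping at most $p$ of them. Each cell meets at most two patches, and each band contributes at most $C_Mk$ residues. So both counts are at most $L$. Finish with steps 3 and 4 of Algorithm~\ref{alg:main}.

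\emph{Step 1: Replacement for Lemma~\ref{lem:four}.}
Let $g$ be supported in $[-W,I+W]$, with all cell and band masses at most $\tau$. Put $P'=2^{M+1}P$ and $\Gamma(u,v)=\sum_{i=0}^{P'-1}g(u+i)\overline{g(v+i)}$. For each integer $0\le t<p$, the matrix $\Pp(g)$ is a submatrix of $[g(pj-t+i)]_{j\in\mathbb Z,\,0\le i<P'}$. Averaging over $t$ gives
\[
\|\Pp(g)\|_4^4\le\frac1P\sum_{u\equiv v\ (\mathrm{mod}\ p)}|\Gamma(u,v)|^2 .
\]
We have $\Gamma(u,u)\le C_M\tau$ and $\sum_u\Gamma(u,u)=P'\|g\|^2$. So the terms with $u=v$ contribute at most $C_M\tau\|g\|^2$.

All other nonzero terms have $0<|u-v|\le C_MI$. Such an integer has at most $C_M$ prime divisors in $[J_0,2J_0]$. By Chebyshev's estimates, this interval contains at least $cJ_0/\log J_0$ primes. Hence
\[
\Pr(p\text{ divides }u-v)\le(C_M\log J_0/J_0)^m\le C_M'k^{M-1}/P .
\]
By Parseval's identity,
\[
\sum_{u,v}|\Gamma(u,v)|^2=\iint|\hat g(\theta)|^2|\hat g(\theta')|^2\Bigl|\sum_{i=0}^{P'-1}e((\theta-\theta')i)\Bigr|^2d\theta\,d\theta'\le C_MP^2\tau\|g\|^2 .
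\]
For the last bound, the inner sum is at most $\min\{P',(2\operatorname{dist}(\theta-\theta',\mathbb Z))^{-1}\}$ in modulus, and the bands have length at least $1/P$. Altogether,
\[
\mathbb E\,\|\Pp(g)\|_4^4\le C_Mk^{M-1}\tau\|g\|^2 .
\]

\emph{Step 2: Replacement for Lemma~\ref{lem:rank}.}
Formula \eqref{eq:cutZ} extends $c_A$ to a function on $\mathbb R$ that is bounded by $1$ and has spectrum in $[-1/Q,1/Q]$. Since $p/Q\le C_Mk$, Taylor polynomials with $C_Mk$ terms approximate it within $\zeta$ on every patch. The operator $\beta$ is a convolution with kernel supported in $[-p,p]$. So Lemma~\ref{lem:rank} holds with $S_T$ omitted and with rank $C_MkR$.

\emph{Step 3: Conclusion.}
Repeat the proof of Theorem~\ref{thm:main} with $N=1$. Its Step 2 is now carried out on $\mathbb Z$, and $\cG_{1,m}$ is the restriction of $g_{k+1}$ to $[0,D)$. This restriction only deletes rows of $\Pp$. In its Step 3, the sum over $B^+$ becomes an integral whose coefficient has $L^1$ norm at most $1$, so \eqref{eq:res} still holds. Our choice of $K$ absorbs the extra factor $C_Mk^{M-1}$ in Steps 2 and 4. Steps 1 and 5 are unchanged. The cost is treated below.
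\end{proof}

\subsection{Computational complexity analysis}\label{sec:cost}
Resizing takes $O(D\log D)$ operations. There are at most $NM(k+1)\le2k^3$ rounds of Algorithm~\ref{alg:peel}. The Fourier coefficients of a cutoff on $\mathbb T$ come from one FFT and values of the B-spline $\hat\kappa$. The required values of a cutoff on $\mathbb Z$ come from the finite convolution \eqref{eq:cutZ}. Both cutoffs are applied by FFTs.

Masses on intervals of $\mathbb Z$ are sums. Masses on arcs of $\mathbb T$ are integrals of a trigonometric polynomial, and they are obtained together by termwise integration and an FFT. So all rounds together cost $Dk^{O(1)}$, independently of $R$.

The inner products of $\cY$ with all outer products of atoms are computed mode by mode, using an FFT of length $2p$ on each leaf. Mode $n$ has at most $D_n$ atoms, so the intermediate arrays do not grow. The Gram matrix of each mode is block diagonal. It has one distinct block per level, of order at most $L$, whose entries are geometric sums. Inverting these blocks costs $O(NML^3)$. Applying the inverses to at most $JR'$ coefficients costs $O(NJLR')$. This also covers the output, with each factor stored as an outer product of $N$ vectors.

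This proves the cost bound in Theorem~\ref{thm:main}. The same count gives the bound in Theorem~\ref{thm:primes}, where $N=1$, $D\le C_MI$ and $J\le2J_0$.

\section{Examples and lower bounds}\label{sec:ex}
In all three examples, $\OPT_R=0$ and each Kronecker factor has two entries.

\begin{exa}[Randomization is necessary]
Let $M$ be even, and let ${\bf y}\in\mathbb C^{2^M}$ be the Kronecker product of $M/2$ copies of $(1,0,0,1)/\sqrt2$. In this standard example, $\OPT_2({\bf y})=0$. The unfolding that separates the odd factors from the even factors is a multiple of the identity matrix of order $2^{M/2}$. A KTD with $r$ terms has rank at most $r$ in this unfolding. So error at most $1/2$ requires $r\ge\frac34\sqrt D$. No bound of the form in Theorem~\ref{thm:main} holds for a prescribed vector and a prescribed configuration.
\end{exa}

\begin{exa}[The exponent $2$ is optimal for vectors]
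Let $N=1$, let $M$ be large and even, and put $D=4I=2^M$ and $R=\sqrt D$. Every vector of length $D$ has $\OPT_R=0$. We show that some ${\bf x}\in\{\pm1\}^I$ needs at least $cR^2/(M\log M)$ terms for error less than $1$, at every size $T$.

Given such an approximation with $r$ terms, apply the adjoint of the resizing and take real parts. The resulting vector has sign pattern ${\bf x}$. For fixed $T$, its $I$ entries are polynomials of degree at most $M$ in $\ell=4Mr$ real variables. Warren's theorem \cite{warren} states that, for $\ell\le I$, such polynomials attain at most $(4\mathrm eMI/\ell)^\ell$ patterns in $\{\pm1\}^I$. This is at most $2^{I/2}$ if $\ell\le cI/\log M$. There are $2I$ sizes and $2I\cdot2^{I/2}<2^I$, so some pattern is missed at all of them.

Taking $\delta=1/(2\sqrt I)$ gives $k=O(\log R)$ for fixed $\varepsilon,\eta$. Hence $R^2$ in Theorem~\ref{thm:main} cannot be replaced by a smaller power of $R$.
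\end{exa}

\begin{exa}[The exponent grows with the order]
Let $R=2^b$ be large and $I=R^2/4$. Apply \eqref{eq:par} with $k=2$ and $p=R$. For a uniformly random unit vector ${\bf x}\in\mathbb C^I$, each cell or band mass of its interpolant $f$ is a nonnegative Hermitian form with mean $O(1/R)$. Such a form exceeds $t$ times its mean with probability at most $C\exp(-ct)$. There are $O(R)$ nonzero forms, so we can fix ${\bf x}$ with all masses $O(\log R/R)$.

Let $\cX={\bf x}\circ\cdots\circ{\bf x}$ have order $N$. Use $2bN$ factors, assigning $2b$ consecutive factors to each mode. Then $\OPT_R(\cY)=0$ at all sizes. The unfolding that sends the first $b$ factors of every mode to the rows is $\bigotimes_n{\bf P}_R(S_{T_n}f)$. By Lemma~\ref{lem:four} and independence, the mean fourth power of its Schatten $4$-norm is at most $(C\log R/R)^N$. By Markov's inequality and \eqref{eq:holder}, with probability at least $9/10$, every KTD with error at most $1/2$ has at least $(cR/\log R)^N$ terms.
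\end{exa}

\section{Conclusion and future works}\label{sec:con}
One random integer per mode changes both the cost and the expressive power of the KTD. For fixed order and bounded factor sizes, every tensor has, at most resolutions, a KTD with polynomially many terms that competes with the best tensor train. This KTD is computed by FFTs and small linear systems.

The powers of the logarithm in our bounds are large. We have not studied finite precision or practical performance, and the Gram matrices of the atoms may be ill-conditioned. Against tensor trains, the best exponent lies between $N$ and $2N$, and we do not know its value for $N\ge2$. Our lower bounds also leave open a nearly linear number of terms when the comparison is only with the best KTD of rank $R$.

\begin{thebibliography}{99}
\bibitem{vlp} C. F. Van Loan, N. Pitsianis, Approximation with Kronecker products, in: Linear Algebra for Large Scale and Real-Time Applications, Kluwer, 1993.
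\bibitem{phan} A. H. Phan, A. Cichocki, P. Tichavsk\'y, D. P. Mandic, K. Matsuoka, On revealing replicating structures in multiway data: a novel tensor decomposition approach, in: Proc. LVA/ICA, 2012.
\bibitem{bw} K. Batselier, N. Wong, A constructive arbitrary-degree Kronecker product decomposition of tensors, Numer. Linear Algebra Appl. 24 (2017).
\bibitem{qcp} B. N. Khoromskij, K. K. Naraparaju, J. Schneider, Quantized-CP approximation and sparse tensor interpolation of function generated data, arXiv:1707.04525.
\bibitem{hl} C. J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013).
\bibitem{source} S. Ahmadi-Asl, N. Rezaeian, A. L. F. de Almeida, Y. Liu, Fast randomized Kronecker tensor decomposition: algorithms and error analysis, arXiv:2412.02597.
\bibitem{swz} Z. Song, D. P. Woodruff, P. Zhong, Relative error tensor low rank approximation, in: Proc. SODA, 2019.
\bibitem{mwz} A. V. Mahankali, D. P. Woodruff, Z. Zhang, Near-linear time and fixed-parameter tractable algorithms for tensor decompositions, arXiv:2207.07417.
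\bibitem{bcmv} A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan, Smoothed analysis of tensor decompositions, in: Proc. STOC, 2014.
\bibitem{tt} I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011) 2295--2317.
\bibitem{qtt} B. N. Khoromskij, $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling, Constr. Approx. 34 (2011) 257--280.
\bibitem{lindsey} M. Lindsey, Multiscale interpolative construction of quantized tensor trains, arXiv:2311.12554.
\bibitem{alinouy} M. Ali, A. Nouy, Approximation with tensor networks, Part I: Approximation spaces, arXiv:2007.00118, and its Part II.
\bibitem{kopa} C. Cai, R. Chen, H. Xiao, KoPA: Automated Kronecker product approximation, arXiv:1912.02392.
\bibitem{bousse} M. Bouss\'e, O. Debals, L. De Lathauwer, A tensor-based method for large-scale blind source separation using segmentation, IEEE Trans. Signal Process. 65 (2017) 346--358.
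\bibitem{gallagher} P. X. Gallagher, The large sieve, Mathematika 14 (1967) 14--20.
\bibitem{dh} D. L. Donoho, X. Huo, Uncertainty principles and ideal atomic decomposition, IEEE Trans. Inform. Theory 47 (2001) 2845--2862.
\bibitem{hikp} H. Hassanieh, P. Indyk, D. Katabi, E. Price, Nearly optimal sparse Fourier transform, in: Proc. STOC, 2012.
\bibitem{warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167--178.
\end{thebibliography}

\end{document}
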